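# RISK-AVERSE CONTROL OF FRACTIONAL DIFFUSION WITHOUT CONTROL COST: WHEN AN UNCERTAIN EXPONENT REGULARIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether uncertainty in the exponent $s$ of a spectral fractional elliptic operator can replace the control cost in quadratic tracking of a deterministic target. For each fixed $s>0$, the problem without cost or constraints is ill posed in $L^2$. We show that it is well posed if the law of $s$ is doubling at zero. This holds for every convex risk measure that respects the convex order, with a bound on the control that does not depend on the risk measure. Existence and the bound persist under box constraints containing zero and under sign constraints. The condition is sharp for the expectation, conditional value-at-risk, entropic risk, and mean-plus-semideviation: without it, the problem with neither cost nor constraints is solvable only for a meager set of targets. We also give a convergent quadrature for that problem and solve the risk-neutral case in closed form for the uniform law.

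**Key words.** optimal control, risk measures, uncertain fractional exponent, ill-posed problems, doubling measures

**AMS subject classifications.** 49J20, 49K40, 35R11, 47A52, 90C15

## 1. Introduction.

In [2], Antil, Kouri, and Pfefferer introduced optimal control problems for the equation

$$\mathcal L^s u=z\ \text{ in }\Omega, \tag{1.1}$$

where $\mathcal L$ is a second-order elliptic operator with Dirichlet conditions and the exponent $s$ is random with law $P$. For a deterministic target $d\in L^2(\Omega)$, the tracking version of their problem is

$$\min_{z\in Z_{\rm ad}}\ \mathcal R(F_z)+g(z),\qquad F_z(s):=\tfrac12\|\mathcal L^{-s}z-d\|^2_{L^2(\Omega)}. \tag{1.2}$$

Here $\mathcal R$ is a risk measure and $g$ is a control cost. We call (1.2) *free* if $Z_{\rm ad}=L^2(\Omega)$ and $g=0$.

If $s>0$ is known, the free problem is ill posed, since its only possible solution is $\mathcal L^sd$. If instead $s$ is uniform on $(0,1)$ and $\mathcal R=\mathbb E$, then dividing the two moments computed in [2, Remark 6.4] gives the solution

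$$\bar z=2d-2(I+\mathcal L)^{-1}d. \tag{1.3}$$

It depends boundedly on $d$, although almost every realization of the problem is ill posed. This leads to our question: *for which laws and which risk measures does uncertainty in the exponent make the control cost unnecessary?*

The existence theory for risk-averse control does not address this. The results in [2, Thm. 3.1] and [9], and the more general one in [1, Prop. 2.7], rest on a bounded admissible set or a coercive objective. In finite dimensions, randomness in a least-squares matrix is known to act as a Tikhonov penalty [5, sect. 6.4]. That does not explain (1.3) either. The whole Hessian $\mathbb E[\mathcal L^{-2s}]$ is compact, and every sublevel set above the minimum is unbounded.

The closest phenomenon known to us occurs in averaged control. The authors of [10] show that averaging can create controllability. The authors of [3] show that averaged null controllability of the heat equation depends on the density of the diffusivity near zero. Those results concern the mean state. In (1.2), the risk measure reweights $P$ in a way that depends on the unknown control. The conditional value-at-risk, for instance, can discard most scenarios, and it might discard the small exponents responsible for (1.3). Controlling this reweighting is our main task.

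Our answer involves the *doubling condition at zero*: for some $D<\infty$,

$$P([0,2\varepsilon])\le D\,P([0,\varepsilon])\qquad\forall\,\varepsilon>0. \tag{1.4}$$

All risk measures below are convex and respect the convex order; see (R1)–(R4) in section 3.1. For atomless $P$, these are exactly the law-invariant convex risk measures. Our contributions are as follows.

*Existence and a uniform bound.* Under (1.4), problem (1.2) has a unique solution, and $\|\bar z\|\le25\max\{1,\lambda_1^{-1}\}\rho\|d\|$ (Theorem 4.2). Here $\lambda_1$ is the first eigenvalue of $\mathcal L$, and $\rho$ is the norm of the free risk-neutral solution operator. The constraints and cost must be compatible with the heat semigroup, which allows $g=0$, sign constraints, and boxes containing zero.

*Necessity.* If (1.4) fails, the free problem is solvable only for a meager set of targets (Theorem 5.2). This requires an additional property (R5). The expectation, conditional value-at-risk, entropic risk, and mean-plus-semideviation have it. The conclusion can fail for the worst-case risk.

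*Stability and quadrature.* Under (1.4), the free solution is norm continuous in $d$, even when $s$ is simultaneously rounded down to a finer and finer grid. With constraints or a cost, we prove this under a strict monotonicity property (R6) (Theorem 6.1).

Section 2 treats the risk-neutral problem, and section 3 derives optimality conditions. Sections 4, 5, and 6 contain the three results above. Section 7 gives examples, including the optimal constant for the uniform law when $\lambda_1\ge1$.

## 2. The uncertain fractional equation.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. Let $\mathcal Lw=-\operatorname{div}(\mathsf A\nabla w)+\mathsf cw$ with zero Dirichlet conditions, where $\mathsf A$ is bounded, symmetric, and uniformly positive definite, and $0\le\mathsf c\in L^\infty(\Omega)$. We denote the eigenvalues by $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions by $\varphi_k$. Recall that $\lambda_k\asymp k^{2/N}$. We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and set

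$$z_k=(z,\varphi_k),\qquad \mathcal L^{-s}z=\sum_k\lambda_k^{-s}z_k\varphi_k,\qquad \|z\|_{\mathbb H^\gamma}^2=\sum_k\lambda_k^\gamma z_k^2.$$

The law $P$ is a Borel probability measure on $\Xi=[0,1]$. We include the endpoints so that they can serve as quadrature nodes. On $\Xi$ we have $\|\mathcal L^{-s}\|\le\Lambda:=\max\{1,\lambda_1^{-1}\}$. Moreover,

$$z^n\rightharpoonup z,\ \ s_n\to s\quad\Longrightarrow\quad \mathcal L^{-s_n}z^n\rightharpoonup\mathcal L^{-s}z,\ \text{ strongly if }s>0. \tag{2.1}$$

For a nonzero finite measure $\nu$ on $\Xi$, define

$$m_\nu(\lambda)=\int_\Xi\lambda^{-s}\,d\nu(s),\qquad r_\nu(\lambda)=\frac{m_\nu(\lambda)}{m_\nu(\lambda^2)}.$$

The free risk-neutral problem decouples, and its only possible solution is $\bar z_k=r_P(\lambda_k)d_k$. The norm of its solution operator is therefore

$$\rho=\rho(P):=\sup_k r_P(\lambda_k)\in[1,\infty].$$

We record three elementary facts. Let $Q$ be a probability measure on $\Xi$. Since $r_Q(\lambda)$ is the mean of $\lambda^s$ under a probability measure equivalent to $Q$, for $\lambda\ne1$ we have

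$$r_Q(\lambda)=\lambda^\sigma,\quad\text{where }\sigma\ge\min\operatorname{supp}Q,\text{ and }\sigma=0\text{ if and only if }Q=\delta_0. \tag{2.2}$$

For $\lambda\ge1$, the function $\lambda^{-s}$ is nonincreasing in $s$, so

$$\int_{[0,\eta]}\lambda^{-s}\,dQ\ge Q([0,\eta])\,m_Q(\lambda). \tag{2.3}$$

Finally, let $v(s)=\lambda^{-s}$ and suppose that $r_P(\lambda)\le K$. Then $\mathbb E[v^2]\ge\mathbb E[v]/K$, and the set $\{v<1/(2K)\}$ contributes at most $\mathbb E[v]/(2K)$ to $\mathbb E[v^2]$. Hence

$$\mathbb E[v]\le2K\,\mathbb E\big[v^2\mathbf 1_{\{v\ge1/(2K)\}}\big]. \tag{2.4}$$

The next result is a form of the de Haan–Stadtmüller Tauberian theorem [4, sect. 2.10]. We include the short proof.

**PROPOSITION 2.1.** *We have $\rho<\infty$ if and only if (1.4) holds. In that case, $\rho$ is bounded in terms of $D$ alone.*

*Proof.* Assume (1.4). For $\lambda\le1$ we have $r_P(\lambda)\le1$. For $\lambda=e^t>1$, a dyadic decomposition gives

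$$m_P(\lambda)\le\Big(1+\sum_{j\ge0}D^{j+1}e^{-2^j}\Big)P([0,1/t]),\qquad m_P(\lambda^2)\ge e^{-2}P([0,1/t]).$$

Conversely, let $\rho<\infty$, and put $\Gamma=\sup_k\lambda_{k+1}/\lambda_k<\infty$. On $[\lambda_k,\lambda_{k+1}]$ we have $r_P\le\Gamma^2r_P(\lambda_k)$. Thus $K=\sup_{\lambda\ge1}r_P(\lambda)$ is finite. Given $\varepsilon>0$, choose $\lambda$ with $\lambda^{-\varepsilon}=1/(2K)$. By (2.4),

$$(2K)^{-2}P([0,2\varepsilon])\le m_P(\lambda)\le2K\,P([0,\varepsilon]).\qquad∎$$

Iterating (1.4) gives $P([0,2^{-j}])\ge D^{-j}$. In particular, (1.4) implies $0\in\operatorname{supp}P$.

## 3. The optimal control problem.

Throughout, $Z_{\rm ad}$ is nonempty, closed, and convex, and $g:L^2(\Omega)\to\mathbb R$ is convex and lower semicontinuous. We also assume

**(Z)** $\ e^{-\tau\mathcal L}z\in Z_{\rm ad}$ and $g(e^{-\tau\mathcal L}z)\le g(z)$ for all $z\in Z_{\rm ad}$ and $\tau>0$.

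Letting $\tau\to\infty$ shows that $0\in Z_{\rm ad}$ and that $g(0)\le g$ on $Z_{\rm ad}$. Since the semigroup is symmetric and sub-Markovian, (Z) holds for

$$Z_{\rm ad}=\{\mathsf a\le z\le\mathsf b\},\qquad g(z)=\tfrac{\mu}{2}\|z\|^2+\mu'\|z\|_{L^1(\Omega)},$$

with constants $-\infty\le\mathsf a\le0\le\mathsf b\le\infty$ and $\mu,\mu'\ge0$.

### 3.1. Risk measures.

By a *risk measure* we mean a map $\mathcal R:L^\infty(P)\to\mathbb R$ with the following properties.

- **(R1)** $\mathcal R$ is convex.
- **(R2)** $\mathcal R(X)\le\mathcal R(X')$ if $X\le X'$ a.s.
- **(R3)** $\mathcal R(X+t)=\mathcal R(X)+t$ for $t\in\mathbb R$.
- **(R4)** $\mathcal R(X)\le\mathcal R(X')$ if $\mathbb E[\phi(X)]\le\mathbb E[\phi(X')]$ for all convex $\phi:\mathbb R\to\mathbb R$.

By (R2) and (R3), $\mathcal R$ is 1-Lipschitz. For atomless $P$, and given (R1)–(R3), property (R4) is equivalent to law invariance [7, sect. 4.5], [8].

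Two further properties are assumed only where stated. In both, $0\le Y\le1$ is arbitrary.

- **(R5)** For each $M\ge1$ there is $\Theta<\infty$ such that $\mathcal R(X+Y)\le\mathcal R(X)+\Theta\mathbb E[Y]$ whenever $|X|\le M$ and $\mathbb E|X-\mathbb EX|\ge1/M$.
- **(R6)** For each $M\ge1$ there is $\vartheta>0$ such that $\mathcal R(X-Y)\le\mathcal R(X)-\vartheta\mathbb E[Y]$ whenever $|X|\le M$.

Consider an optimized certainty equivalent $\inf_t\{t+\mathbb E[\wp(X-t)]\}$, where $\wp:\mathbb R\to\mathbb R$ is convex and nondecreasing, $\wp(0)=0$, and $\wp(x)\ge x$. It satisfies (R1)–(R5). For (R5), note that the infimum is attained in $[-M,M]$, and take for $\Theta$ the Lipschitz constant of $\wp$ on $[-2M,2M+1]$. This class contains the expectation, the entropic risk, and the conditional value-at-risk at any level below one.

The mean-plus-semideviation $\mathbb EX+c\,S(X)^{1/p}$, with $S(X)=\mathbb E[(X-\mathbb EX)_+^p]$, $1\le p<\infty$, and $0\le c\le1$, also satisfies (R1)–(R5). Here (R5) follows from

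$$S(X)\ge(2M)^{-p},\qquad S(X+Y)\le S(X)+p(2M+1)^{p-1}\mathbb E[Y].$$

The essential supremum satisfies (R1)–(R4). Property (R6) holds for the entropic risk and for $(1-c)\mathbb E+c\mathcal R$, where $0\le c<1$ and $\mathcal R$ is any risk measure.

### 3.2. Optimality conditions.

In this subsection, $\bar z$ solves (1.2) and $F=F_{\bar z}\in C(\Xi)$. The first lemma is standard convex analysis; compare [2, Thm. 3.2].

**LEMMA 3.1.** *The solution $\bar z$ is unique. There is a probability measure $Q$ with $\operatorname{supp}Q\subset\operatorname{supp}P$ such that*

$$\mathbb E_Q[Y]\le\mathcal R(F+Y)-\mathcal R(F)\qquad\forall\,Y\in C(\Xi), \tag{3.1}$$

$$\sum_k\big(m_Q(\lambda_k^2)\bar z_k-m_Q(\lambda_k)d_k\big)(z_k-\bar z_k)+g(z)-g(\bar z)\ge0\qquad\forall\,z\in Z_{\rm ad}. \tag{3.2}$$

*Proof.* Regard $\mathcal R$ as a continuous convex function on $C(\Xi)$. Its subdifferential at $F$ is nonempty, convex, and weakly* compact. By (R2) and (R3), it consists of probability measures supported in $\operatorname{supp}P$.

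Put $Y_z(s)=(\mathcal L^{-s}\bar z-d,\mathcal L^{-s}(z-\bar z))$. Since $F_{\bar z+t(z-\bar z)}=F+tY_z+O(t^2)$ uniformly on $\Xi$, optimality gives

$$\max_{Q\in\partial\mathcal R(F)}\mathbb E_Q[Y_z]+g(z)-g(\bar z)\ge0\qquad\forall\,z\in Z_{\rm ad}.$$

By the minimax theorem, one $Q$ works for all $z$. This is (3.2). By (3.1) and (3.2), the objective at $z$ exceeds its value at $\bar z$ by at least $\frac12\sum_km_Q(\lambda_k^2)(z_k-\bar z_k)^2$, which proves uniqueness. ∎

We call any such $Q$ an *adjusted law*. In the free case, $\bar z$ minimizes $\mathbb E_Q[F_z]$ and

$$\bar z_k=r_Q(\lambda_k)d_k. \tag{3.3}$$

We do not know a priori that $Q$ is doubling. Our substitute is the classical fact that a risk-averse weight increases with the loss, which follows from a Pigou–Dalton transfer.

**LEMMA 3.2.** *Let $A,B\subset\Xi$ be Borel sets with $\inf_AF>\sup_BF$. Let $\chi,\psi\ge0$ be bounded Borel functions vanishing outside $A$ and $B$, respectively. Then*

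$$\mathbb E_Q[\psi]\,\mathbb E[\chi]\le\mathbb E_Q[\chi]\,\mathbb E[\psi].$$

*In particular, $Q\ge Q(B)P$ as measures on $A$.*

*Proof.* Choose $c$ and $\delta>0$ such that $A\subset\{F>c+\delta\}$ and $B\subset\{F<c-\delta\}$. By regularity of the measures, applied to one function at a time, it suffices to treat continuous $\chi$ and $\psi$ supported in these two open sets.

Set $Y=\mathbb E[\chi]\psi-\mathbb E[\psi]\chi$, so that $\mathbb E[Y]=0$. For small $t>0$, we have $F+tY>c$ where $Y<0$, and $F+tY<c$ where $Y>0$. Thus every convex $\phi$, with right derivative $\phi'$, satisfies

$$\phi(F+tY)-\phi(F)\le t\phi'(F+tY)Y\le t\phi'(c)Y.$$

By (R4), $\mathcal R(F+tY)\le\mathcal R(F)$. Now (3.1) gives $\mathbb E_Q[Y]\le0$. ∎

With constraints, (3.3) is lost. Following an idea of Brezis and Stampacchia [6], we test (3.2) with a smoothed copy of $\bar z$. Here the smoothing is built from $Q$ itself.

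**LEMMA 3.3.** *We have*

$$\sum_{\lambda_k\le1}\bar z_k^2\le\|d\|^2,\qquad \sum_k\frac{\bar z_k^2}{r_Q(\lambda_k)}\le\|\bar z\|\,\|d\|. \tag{3.4}$$

*If $0<\gamma<1$, $q:=Q([0,1-\gamma])>0$, and $w_k=(\delta+\lambda_k^{-\gamma})^{-1}$ with $\delta>0$, then*

$$\sum_k\frac{w_k\bar z_k^2}{r_Q(\lambda_k)}\le\frac\Lambda q\sum_kw_k|\bar z_kd_k|. \tag{3.5}$$

*Proof.* We use the following facts from [11, Ch. 2, Thms. 3.2 and 7.3]. Positive mixtures of the functions $\lambda^{-s}$, $0\le s\le1$, are Stieltjes functions. The reciprocal of a nonzero Stieltjes function has the form

$$\Psi(\lambda)=c_0+c_1\lambda+\int_{(0,\infty)}(1-e^{-\tau\lambda})\,d\kappa(\tau)$$

with $c_0,c_1\ge0$ and a positive measure $\kappa$.

Apply this to $\Psi=\varepsilon/(\varepsilon+m_\nu)$, where $\varepsilon>0$ and $\nu\neq0$ is a finite measure on $\Xi$. Since $\Psi\le1$, we have $c_1=0$ and $c_0+\kappa((0,\infty))\le1$. Therefore $z=\bar z-\Psi(\mathcal L)\bar z$ is a probability average of $0$, $\bar z$, and the points $e^{-\tau\mathcal L}\bar z$. By (Z) and convexity, $z\in Z_{\rm ad}$ and $g(z)\le g(\bar z)$. Insert $z$ in (3.2), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Monotone convergence gives

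$$\sum_k\frac{m_Q(\lambda_k^2)}{m_\nu(\lambda_k)}\bar z_k^2\le\sum_k\frac{m_Q(\lambda_k)}{m_\nu(\lambda_k)}|\bar z_kd_k|. \tag{3.6}$$

Take $\nu=\delta_0$ and use $m_Q(\lambda)^2\le m_Q(\lambda^2)$. This gives $\sum_km_Q(\lambda_k^2)\bar z_k^2\le\|d\|^2$, and hence the first part of (3.4). The choice $\nu=Q$ gives the second part.

For (3.5), let $Q'$ be the restriction of $Q$ to $[0,1-\gamma]$. Let $\nu$ be the sum of $\delta Q'$ and the translate of $Q'$ by $\gamma$. Then $m_\nu(\lambda_k)=m_{Q'}(\lambda_k)/w_k$. On $[\lambda_1,\infty)$ we have $m_{Q'}\le m_Q\le(\Lambda/q)m_{Q'}$. This follows from (2.3) for $\lambda\ge1$, and from $m_Q\le\Lambda$ and $m_{Q'}\ge q$ otherwise. Thus (3.6) implies (3.5). ∎

## 4. Existence and a uniform bound.

Let $\bar z$, $F$, and $Q$ be as in section 3.2. Fix $\eta\in(0,1]$ and a finite $K\ge\rho$, and define

$$A_k=\Big\{s\in\Xi:\lambda_k^{-s}\ge\frac1{2K}\Big\},\qquad B_k=\Big\{s\in[0,\eta]:\lambda_k^{-s}\le\frac1{4K}\Big\}.$$

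We call $k$ *exceptional*, and write $k\in\mathcal E_\eta$, if $F(a)\le F(b)$ for some $a\in A_k$ and $b\in B_k$.

The idea is as follows. If $k$ is not exceptional, the risk measure favors small exponents at the scale of this mode, and the risk-neutral estimate survives. If $k$ is exceptional, the loss fails to decrease across an interval on which the mode decays. This decay must be offset by the target, and a covering argument limits the total offset.

**LEMMA 4.1.** *For $k\notin\mathcal E_\eta$,*

$$\int_{[0,\eta]}\lambda_k^{-s}\,dQ\le4K\,m_Q(\lambda_k^2). \tag{4.1}$$

*Moreover, with $C$ depending only on $\lambda_1$,*

$$\sum_{k\in\mathcal E_\eta}\bar z_k^2\le(22\Lambda K\|d\|)^2, \tag{4.2}$$

$$\sum_{k\in\mathcal E_\eta}\bar z_k^2\le CK^2\big(\|\bar z\|\,\|d-\mathcal L^{-\eta}d\|+\eta\|d\|^2\big). \tag{4.3}$$

*Proof.* Let $k\notin\mathcal E_\eta$ and $v=\lambda_k^{-s}$. Either $B_k$ is empty or, by compactness, $\min_{A_k}F>\max_{B_k}F$. Lemma 3.2 and (2.4) give

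$$\mathbb E_Q[v\mathbf 1_{B_k}]\le\frac{\mathbb E[v]}{\mathbb E[v^2\mathbf 1_{A_k}]}\,\mathbb E_Q[v^2\mathbf 1_{A_k}]\le2K\,\mathbb E_Q[v^2\mathbf 1_{A_k}].$$

Also, $v\le2Kv^2$ on $A_k$, and $v\le4Kv^2$ on $[0,\eta]\setminus(A_k\cup B_k)$. Adding the three contributions proves (4.1).

Now let $\mathcal E\subset\mathcal E_\eta$ be finite. For each $k\in\mathcal E$, choose $a_k\in A_k$ and $b_k\in B_k$ with $F(a_k)\le F(b_k)$. Necessarily $\lambda_k>1$ and $a_k<b_k$. Let $U\subset[0,\eta]$ be the union of the intervals $I_k=[a_k,b_k]$.

Put $F_-(s)=\frac12\sum_{\lambda_j\le1}(\lambda_j^{-s}\bar z_j-d_j)^2$. Then $-F'=G-H-F_-'$, where

$$G=\sum_{\lambda_j>1}(\log\lambda_j)\lambda_j^{-2s}\bar z_j^2\ge0,\qquad H=\sum_{\lambda_j>1}(\log\lambda_j)\lambda_j^{-s}\bar z_jd_j.$$

Both series converge absolutely in $L^1(0,1)$, so $F$ is absolutely continuous. The inequality $F(a_k)\le F(b_k)$ yields

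$$\int_{I_k}G\le\int_{I_k}\big(|H|+(F_-')_+\big).$$

In a minimal subfamily of the $I_k$ with union $U$, no point belongs to three intervals. Summing over this subfamily gives

$$\int_UG\le2\int_U|H|+2W,\qquad W:=\int_0^\eta(F_-')_+. \tag{4.4}$$

For $\lambda_j>1$, let $\ell_j$ be the Lebesgue measure of $V_j=\{\lambda_j^{-s}:s\in U\}\subset[0,1]$. Substitute $v=\lambda_j^{-s}$ in each term of (4.4), and use $\int_{V_j}v\,dv\ge\ell_j^2/2$. We obtain

$$T^2:=\sum_{\lambda_j>1}\ell_j^2\bar z_j^2\le4\sum_{\lambda_j>1}\ell_j|\bar z_jd_j|+4W. \tag{4.5}$$

For $k\in\mathcal E$, the set $V_k$ contains $[\frac1{4K},\frac1{2K}]$. Hence

$$\sum_{k\in\mathcal E}\bar z_k^2\le16K^2T^2. \tag{4.6}$$

Each summand of $F_-$ is the square of a monotone function. Its positive variation on $\Xi$ is thus at most its value at $s=1$. By (3.4),

$$W\le F_-(1)\le\tfrac12(\Lambda+1)^2\|d\|^2\le2\Lambda^2\|d\|^2.$$

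Now (4.5) gives $T^2\le4T\|d\|+8\Lambda^2\|d\|^2$, so $T\le\frac{11}2\Lambda\|d\|$. Since $\mathcal E$ was arbitrary, (4.6) proves (4.2).

Finally, $\ell_j\le1-\lambda_j^{-\eta}$, and (3.4) gives $|F_-'|\le2\Lambda^2(\log\Lambda)\|d\|^2$. Inserting these bounds into the right-hand side of (4.5) and using (4.6) proves (4.3). ∎

**THEOREM 4.2** (existence and uniform bound). *Assume (1.4), (Z), and (R1)–(R4). For every $d\in L^2(\Omega)$, problem (1.2) has a unique solution, and*

$$\|\bar z\|\le25\,\Lambda\,\rho\,\|d\|. \tag{4.7}$$

*Proof.* Suppose first that a solution exists, and take $\eta=1$ and $K=\rho$. By (4.1), $r_Q(\lambda_k)\le4\rho$ for $k\notin\mathcal E_1$. Therefore (3.4) and (4.2) give

$$\|\bar z\|^2\le4\rho\|\bar z\|\,\|d\|+484\Lambda^2\rho^2\|d\|^2.$$

This implies (4.7), because $2+\sqrt{488}<25$.

For existence, add $\frac\mu2\|z\|^2$ to $g$, where $\mu>0$. This preserves (Z) and makes the convex, lower semicontinuous objective coercive. Its minimizers $z_\mu$ satisfy (4.7) uniformly in $\mu$. Any weak cluster point as $\mu\downarrow0$ solves (1.2). Uniqueness follows from Lemma 3.1. ∎

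In [2, Remark 6.4], Sobolev regularity of the control is obtained when the control cost is positive and $P$ vanishes near zero. Lemma 3.3 yields regularity when both assumptions fail.

**COROLLARY 4.3.** *Assume (1.4) and (Z), and let $\mathcal R$ be the expectation or the entropic risk. If $d\in\mathbb H^\gamma(\Omega)$ with $0<\gamma<1$, then $\bar z\in\mathbb H^\gamma(\Omega)$. For the expectation,*

$$\|\bar z\|_{\mathbb H^\gamma}\le\frac{\Lambda\rho}{P([0,1-\gamma])}\,\|d\|_{\mathbb H^\gamma}.$$

*Proof.* The density $dQ/dP$ is $1$ or $e^{\beta F}/\mathbb E[e^{\beta F}]$, where $\beta$ is the entropic parameter. It is bounded above and away from zero, so $\sup_kr_Q(\lambda_k)<\infty$ and $q>0$. Apply the Cauchy–Schwarz inequality in (3.5) and let $\delta\downarrow0$. ∎

## 5. Necessity of the doubling condition.

We first show that, in the free problem, risk aversion cannot discard the small exponents, even in a limit.

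**LEMMA 5.1.** *Consider free problems with laws $P_n$, risk measures $\mathcal R_n$, and targets $d^n\to d\notin\ker(\mathcal L-I)$. Suppose that $\inf_nP_n([0,\eta])>0$ for every $\eta>0$, that the problems have solutions $z^n$ forming a bounded sequence, and that adjusted laws $Q_n$ converge weakly to $Q$. Then $z^n\rightharpoonup z$, where $z_k=r_Q(\lambda_k)d_k$, and $0\in\operatorname{supp}Q$.*

*Proof.* Weak convergence follows from (3.3). By (2.2), the loss of $z$ is

$$F(s)=\tfrac12\sum_{\lambda_k\ne1}d_k^2\big(\lambda_k^{\sigma_k-s}-1\big)^2,\qquad\sigma_k\ge s_*:=\min\operatorname{supp}Q. \tag{5.1}$$

Each nonzero term strictly decreases up to $\sigma_k$ and strictly increases afterward. At least one term is nonzero.

Suppose $s_*>0$. Then $F(0)>F(s_*)$. Let $F_n$ be the loss of $z^n$ for the target $d^n$. By (2.1), there are $\eta\in(0,s_*)$ and a relatively open neighborhood $B$ of $s_*$ such that $\inf_{[0,\eta]}F_n>\sup_BF_n$ for large $n$. Lemma 3.2 gives

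$$Q_n([0,\eta])\ge Q_n(B)\,P_n([0,\eta]).$$

The left-hand side tends to zero because $Q([0,\eta])=0$. The right-hand side has a positive lower limit because $Q(B)>0$. This is a contradiction. ∎

**THEOREM 5.2** (generic nonexistence). *Assume (R1)–(R5). If (1.4) fails, then the set of targets for which the free problem has a solution is meager in $L^2(\Omega)$.*

*Proof.* For an unbounded sequence $(c_k)$, the set $\{d:\sum_kc_k^2d_k^2<\infty\}$ is meager, being a countable union of closed sets with empty interior. If $s_0=\min\operatorname{supp}P>0$, then (3.3) and (2.2) place every solvable target in such a set, with $c_k=\lambda_k^{s_0}$.

We may therefore assume $0\in\operatorname{supp}P$. We have $P(\{0\})=0$, since an atom at zero implies (1.4). For each solvable target, fix an adjusted law $Q$ and let $F$ be the optimal loss. We distinguish two kinds of targets.

*Targets with $F(0)>F(s_1)$ for some $s_1\in\operatorname{supp}Q$.* Both points lie in $\operatorname{supp}P$, so $F$ is not a.s. constant. By (R5) and (3.1), $Q\le\Theta P$ for some $\Theta$. Lemma 3.2, applied to neighborhoods of $0$ and $s_1$, gives $Q\ge cP$ on $[0,\eta]$ for some $c,\eta>0$. By (2.3),

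$$r_Q(\lambda)\ge c\,\Theta^{-1}P([0,\eta])\,r_P(\lambda)\qquad(\lambda\ge1).$$

Hence (3.3) forces $\sum_kr_P(\lambda_k)^2d_k^2<\infty$. By Proposition 2.1, these targets form a meager set.

*Targets with $F(0)\le F$ on $\operatorname{supp}Q$.* We show that the set $\mathcal N$ of these targets is nowhere dense. The finite combinations of eigenfunctions outside $\ker(\mathcal L-I)$ are dense. It therefore suffices to show that no such $d$ is a limit of targets $d^n\in\mathcal N$.

Suppose otherwise, and let $z^n$, $F_n$, and $Q_n$ belong to $d^n$. Comparing with the zero control gives

$$\tfrac12\|z^n-d^n\|^2=F_n(0)\le\mathbb E_{Q_n}[F_n]\le\tfrac12\|d^n\|^2.$$

Thus $(z^n)$ is bounded. After passing to a subsequence, Lemma 5.1 applies. It gives a limit $Q$ with $0\in\operatorname{supp}Q$ and a loss $F$ of the form (5.1).

This sum is finite, and by (2.2) the $\sigma_k$ are either all positive or all zero. So $F$ is strictly monotone near zero, and hence not $P$-a.s. constant. By (2.1), $F_n\to F$ boundedly and $P$-a.s. Consequently, (R5) gives $Q_n\le\Theta P$ for large $n$ with a single $\Theta$. It follows that $Q\le\Theta P$ and $Q(\{0\})=0$.

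All $\sigma_k$ are therefore positive, and $\operatorname{supp}Q$ contains arbitrarily small positive points. Choose $s\in\operatorname{supp}Q$ with $s>0$ and $F(s)<F(0)$. By weak convergence there are $s_n\in\operatorname{supp}Q_n$ with $s_n\to s$. Then (2.1) gives

$$F(0)\le\liminf_nF_n(0)\le\lim_nF_n(s_n)=F(s),$$

a contradiction. ∎

*Remark* 5.3. Property (R5) cannot be omitted. For $\mathcal R=\operatorname{ess\,sup}$, problem (1.2) depends only on $\operatorname{supp}P$. By Theorem 4.2 for the uniform law, it is solvable for every target whenever $\operatorname{supp}P=\Xi$.

## 6. Discrete problem and stability.

By (3.3) and (2.2), any quadrature rule whose nodes are all positive makes the free problem ill posed again. This includes the Gauss–Legendre rules used in [2], where a control cost is present. We instead round the exponent down. Let $\pi_n(s)=\lfloor ns\rfloor/n$, and for perturbed targets $d^n$ consider

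$$\min_{z\in Z_{\rm ad}}\ \mathcal R\big(\tfrac12\|\mathcal L^{-\pi_n(\cdot)}z-d^n\|^2\big)+g(z). \tag{6.1}$$

This is (1.2) for the law $P_n=P\circ\pi_n^{-1}$ and the risk measure $\mathcal R_n(X)=\mathcal R(X\circ\pi_n)$. If $\mathcal R$ satisfies (R6), then so does $\mathcal R_n$, with the same constants.

Rounding down also preserves (1.4). Indeed, (1.4) extends to half-open intervals by taking limits, and with $j=\lfloor n\varepsilon\rfloor+1$,

$$P_n([0,2\varepsilon])\le P([0,2j/n))\le D\,P([0,j/n))=D\,P_n([0,\varepsilon]).$$

**THEOREM 6.1** (strong convergence). *Assume (1.4), (Z), and (R1)–(R4). Suppose that the problem is free or that (R6) holds. If $d^n\to d$ in $L^2(\Omega)$, then the solutions $z^n$ of (6.1) converge in $L^2(\Omega)$ to the solution $\bar z$ of (1.2). The same holds if every $\pi_n$ is replaced by the identity. In particular, $d\mapsto\bar z$ is continuous.*

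*Proof.* The argument covers both choices of $\pi_n$. By Proposition 2.1, $K=\sup_n\rho(P_n)$ is finite. By Theorem 4.2, the $z^n$ and their losses are uniformly bounded.

If the problem is free and $d\in\ker(\mathcal L-I)$, then $\bar z=d$, and $z^n-d$ is optimal for the target $d^n-d$. The claim then follows from (4.7). We exclude this case from now on.

It suffices to show that every subsequence has a further subsequence converging to $\bar z$. We may thus assume that the adjusted laws $Q_n$ converge weakly. Then

$$\liminf_nQ_n([0,\eta])>0\qquad\forall\,\eta>0. \tag{6.2}$$

In the free case this follows from Lemma 5.1. Under (R6), it follows from $Q_n\ge\vartheta P_n$, a consequence of (3.1).

Fix $\eta\in(0,1]$ and $\delta>0$, and let $\mathcal E^n_\eta$ be the exceptional set of the $n$th problem. For $\lambda_k\ge1$ we have $m_{Q_n}(\lambda_k^2)\ge\lambda_k^{-\eta/2}Q_n([0,\eta/4])$, while $(\eta,1]$ contributes at most $\lambda_k^{-\eta}$ to $m_{Q_n}(\lambda_k)$. By (4.1) and (6.2), there are $k_0$ and $n_0$ such that

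$$r_{Q_n}(\lambda_k)\le4K+\frac{\lambda_k^{-\eta/2}}{Q_n([0,\eta/4])}\le5K\qquad(n\ge n_0,\ k\ge k_0,\ k\notin\mathcal E^n_\eta).$$

Put $\omega_k=\delta/(\delta+\lambda_k^{-1/2})$, which is at least $1/2$ for large $k$. For the nonexceptional modes, use (3.5) with $\gamma=1/2$, multiplied by $\delta$. For the exceptional modes, use (4.3). We obtain

$$\lim_{J\to\infty}\limsup_{n}\sum_{k>J}(z_k^n)^2\le C\Big(\big(\textstyle\sum_k\omega_k^2d_k^2\big)^{1/2}+\|d-\mathcal L^{-\eta}d\|+\eta\Big),$$

where $C$ does not depend on $\delta$ or $\eta$. The right-hand side tends to zero as $\delta,\eta\downarrow0$. Thus $(z^n)$ has a subsequence converging strongly to some $z\in Z_{\rm ad}$.

If $y^n\to y$ strongly, then $\frac12\|\mathcal L^{-\pi_n(s)}y^n-d^n\|^2\to F_y(s)$ uniformly in $s$. Apply this to $z^n$ and to any fixed competitor. Since $\mathcal R$ is Lipschitz and $g$ is lower semicontinuous, $z$ solves (1.2). Hence $z=\bar z$. ∎

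Theorem 6.1 requires no relation between the number of nodes and the size of $d^n-d$.

## 7. Examples.

### 7.1. Example 1.

Let $P$ be uniform on $\Xi$. Then $m_P(\lambda)=(1-\lambda^{-1})/\log\lambda$, and so $r_P(\lambda)=2\lambda/(1+\lambda)$. This proves (1.3) and gives $\rho=2$. For the left endpoint and midpoint rules with $n$ nodes, geometric sums give the multipliers

$$\frac{1+\lambda^{-1/n}}{1+\lambda^{-1}}\qquad\text{and}\qquad\lambda^{1/(2n)}\,\frac{1+\lambda^{-1/n}}{1+\lambda^{-1}},$$

respectively. Only the first is bounded.

For this law, a translation argument gives the best constant and also covers a nonconvex objective.

**PROPOSITION 7.1.** *Let $P$ be uniform and $\lambda_1\ge1$. For every risk measure, the free solution satisfies $\|\bar z\|\le2\|d\|$, and the constant $2$ is optimal. Moreover, for every threshold $t$, the failure probability $P(F_z>t)$ attains its minimum over $L^2(\Omega)$.*

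*Proof.* Given $z$, we construct $z'$ with

$$\|z'-d\|\le\|d\|,\qquad P(F_{z'}>t)\le P(F_z>t)\quad\forall\,t. \tag{7.1}$$

First project each $z_k$ onto the interval with endpoints $d_k$ and $\lambda_kd_k$. This does not increase $|z_k-\lambda_k^sd_k|$ for any $s\in\Xi$. The new control, again called $z$, therefore lies in $L^2(\Omega)$ and has no larger loss on $\Xi$.

Extend $F_z$ to $s\ge1$ by the same formula. For such $s$, the number $\lambda_k^{-s}z_k$ lies between $0$ and $d_k$, so $F_z(s)\le\frac12\|d\|^2$. Let $\sigma\in[0,1]$ be the first point at which $F_z\le\frac12\|d\|^2$, and set $z'=\mathcal L^{-\sigma}z$. Then $F_{z'}(s)=F_z(s+\sigma)$. This exchanges the values on $[0,\sigma)$, which exceed $\frac12\|d\|^2$, for those on $(1,1+\sigma]$, which do not. Hence (7.1) holds.

By (2.1) and Fatou's lemma, the failure probability is weakly sequentially lower semicontinuous. By (7.1), it attains its minimum. Next, (R4) lets us replace the losses by their quantile functions, so (R2) gives $\mathcal R(F_{z'})\le\mathcal R(F_z)$. Uniqueness now implies $\|\bar z-d\|\le\|d\|$.

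For optimality of the constant, take $d=\varphi_k$ with $\lambda_k>1$. By (3.3), the solution has the form $\lambda_k^\sigma\varphi_k$. Such a control has loss $\phi(s-\sigma)$, where $\phi(x)=\frac12(\lambda_k^{-x}-1)^2$. For every $\sigma$ and $t$,

$$P(\phi(s-\sigma)\le t)\le\min\{1,|\{\phi\le t\}|\}.$$

Equality holds for all $t$ if $[-\sigma,1-\sigma]$ is a sublevel set of $\phi$, that is, if $\lambda_k^\sigma=2\lambda_k/(1+\lambda_k)$. This control is thus optimal for every risk measure, and its norm tends to $2$ as $k\to\infty$. ∎

### 7.2. Example 2.

Every beta law satisfies (1.4), since $P([0,\varepsilon])\asymp\varepsilon^\alpha$ near zero for some $\alpha>0$. No logit-normal law does, since its distribution function decays faster than any power. For the conditional value-at-risk, the free problem is therefore well posed under a beta law and generically unsolvable under a logit-normal law, although both have support $\Xi$.

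If $s_0=\min\operatorname{supp}P>0$, the substitution $y=\mathcal L^{-s_0}z$ turns the free problem over $\mathbb H^{-2s_0}(\Omega)$ into the free problem for the law of $s-s_0$. Our criterion then becomes doubling at $s_0$. For the uniform law on $[0.05,0.95]$ used in [2, sect. 7.2], the free problem is well posed in $\mathbb H^{-1/10}(\Omega)$.

## 8. Conclusion.

For risk measures satisfying (R1)–(R5), the tracking problem without cost or constraints is well posed in $L^2(\Omega)$ exactly when the law of the exponent is doubling at zero. When $\lambda_1\ge1$, risk aversion and constraints satisfying (Z) enlarge the risk-neutral bound by at most a universal factor.

We have not obtained a rate in Theorem 6.1, nor stability for constrained problems without (R6). The proofs also use the common eigenbasis of the operators $\mathcal L^s$. Whether the same criterion holds for the integral fractional Laplacian, or for controls supported in a subdomain, remains open.
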